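# Limits of Analytic Solutions to the Markowitz Problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A long-only investor faces $p$ assets with expected returns $\alpha$ and a positive definite covariance matrix $\Sigma$. With $\mathrm e=(1,\dots,1)$, the investor solves

$$\begin{aligned}&\min_{x\in\mathbf R^p}\langle x,\Sigma x\rangle\\&\langle x,\alpha\rangle\ge\mu\\&\langle x,\mathrm e\rangle=1\\&x\ge0.\end{aligned}\tag{1}$$

Dropping the return constraint gives the *minimum variance problem*.

In a one-factor market, optimal weights can be written in terms of a cut-off (Elton et al., 1976; Clarke et al., 2011). The note *Analytic Solutions to the Markowitz Problem* (2021), cited below as [AS], does this with one unknown for minimum variance and two for (1). It finds the latter by searching $O(p^2)$ regions, and records that no formula is known for general $\Sigma$. For several factors, Gunther et al. (2026) show that a hyperplane separates the held assets from the rest, but obtain no rule as direct as the one-factor rule.

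We determine how many unknowns a formula needs, and how complicated the solution can be.

- **Corners** (Sections 3 and 4). For fixed $k$, the largest number of corner portfolios in a $k$-factor market is $\Theta(p^{k+1})$. If all assets load positively on some factor, it is $\Theta(p^k)$.
- **Cut-off formulas** (Sections 5 and 6). Consider formulas that, like those of [AS], use one round of sums over assets, with any semialgebraic summands. With $k$ factors, they need exactly $k$ unknowns for minimum variance and exactly $k+1$ for (1).
- **General formulas** (Section 7). Consider formulas of bounded depth and polynomial size, built from arithmetic, comparisons, sorting and matrix inversion. For general $\Sigma$, they need $\Theta(p/\log p)$ unknowns to solve (1). So no such formula with a fixed number of unknowns exists, and none beats guessing the list of held assets by more than a constant factor.

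Exponentially long solution paths are known for parametric linear programs (Murty, 1980), support vector machines (Gärtner et al., 2012) and the lasso (Mairal and Yu, 2012). In those examples the dimension grows with the number of constraints, whereas we find the exponent for each fixed number of factors. Our construction composes oscillating functions, as in Telgarsky (2016). Turning a count of pieces into a lower bound on formulas follows Mulmuley (1999) and Goldberg and Jerrum (1995). Changing the data while holding the sums fixed is in the spirit of Abelson (1980) and Chan and Chen (2007).

The results concern formulas and frontiers. For fixed $k$, a single portfolio can still be computed in linear time (Megiddo and Tamir, 1993).

We use three standard facts (Basu et al., 2006, Chapters 5, 7 and 14; Bochnak et al., 1998). Here $C$ is an absolute constant.

**(A)** $s$ real polynomials of degree at most $D$ in $n$ variables realize at most $(CsD)^n$ sign vectors.

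**(B)** Let a subset of $\mathbf R^{2+m}$ be defined by $s\ge2$ polynomials of degree at most $D\ge2$. Its projection to $\mathbf R^2$ is defined by at most $(sD)^{C(m+1)}$ polynomials of degree at most $D^{C(m+1)}$. In any dimension, eliminating quantifiers does not enlarge the field of coefficients.

**(C)** The domain of a semialgebraic map $f(a,\omega)$ has a finite semialgebraic partition with the following property. For each fixed $\omega$, the slice of each part either has empty interior, or is a connected open set on which $f(\cdot,\omega)$ is analytic.

## 2. A factor formulation

A *$k$-factor market* has

$$\Sigma=BB^\top+\Delta,\qquad \Delta=\operatorname{diag}(\delta_1^2,\dots,\delta_p^2),\quad\delta_i>0,\tag{2}$$

where $B$ has rows $\beta_i\in\mathbf R^k$, called the loadings. The factor covariance is absorbed in $B$. Every positive definite matrix has this form with $k=p-1$.

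The following is known in substance ([AS] for $k=1$; Gunther et al., 2026).

**Lemma 2.1.** *For $v\in\mathbf R^p$, the minimizer of $\frac12\langle w,\Sigma w\rangle-\langle v,w\rangle$ over $w\ge0$ is*

$$w=\Delta^{-1}(v-B\theta)_+,\qquad\text{where }\theta=B^\top w.\tag{3}$$

*The solution $\theta$ of (3) is the unique minimizer of*

$$F(\theta)=\tfrac12|\theta|^2+\tfrac12\sum_i(v_i-\langle\beta_i,\theta\rangle)_+^2/\delta_i^2.\tag{4}$$

*Proof.* $F$ is strongly convex, and (3) says $\nabla F=0$. With $y=v-B\theta$ we get $\Sigma w-v=y_+-y$. This is nonnegative and vanishes where $w>0$, so the KKT conditions hold. ∎

For $v=\mathrm e$, the portfolio $w/\langle w,\mathrm e\rangle$ has minimum variance. For a feasible instance of (1), add an unknown $\ell$ and impose

$$v=\mathrm e+\ell(\alpha-\mu\mathrm e),\quad\ell\ge0,\quad\langle w,\alpha-\mu\mathrm e\rangle\ge0,\quad\ell\,\langle w,\alpha-\mu\mathrm e\rangle=0.\tag{5}$$

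Then (3) and (5) are the KKT conditions for minimizing $\frac12\langle w,\Sigma w\rangle-\langle\mathrm e,w\rangle$ over the cone spanned by the feasible portfolios. On the ray through a portfolio $x$, the minimum is $-1/(2\langle x,\Sigma x\rangle)$. Hence (3) and (5) have a solution, and every solution gives the optimum $w/\langle w,\mathrm e\rangle$ of (1).

## 3. Counting the corners

**Notations.**

1. $\mu_0$ is the return of the minimum variance portfolio. The *frontier* is the solution $x(\mu)$ of (1) for $\mu_0\le\mu\le\max_i\alpha_i$. It is continuous and piecewise affine (Markowitz, 1956).
2. Its maximal affine pieces are *segments*, and their endpoints are *corners*.
3. The *support* of a portfolio is its set of held assets.
4. $w(\rho)$ and $\theta(\rho)$ solve (3) with $v=\alpha+\rho\mathrm e$. The *excess* of asset $i$ is $y_i=\alpha_i+\rho-\langle\beta_i,\theta\rangle$.

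**Theorem 3.1.** *Let $1\le k<p$ and $n=\lfloor p/(k+1)\rfloor$. Every $k$-factor market has at most $\sum_{j\le k+1}\binom pj$ corners. Some market with $\Delta=I$ and all loadings in $\{-1,0,2,5\}$ has at least $\frac12\big(n(n+1)^k+1\big)$ corners.*

For $k=1$, a single frontier can therefore cross a constant fraction of the $O(p^2)$ regions searched in [AS].

We begin with two consequences of the KKT conditions.

**Claim 1.** Each support of $x(\mu)$ occurs on a single interval of $\mu$, on which $x$ is affine. The same holds for $w(\rho)$.

*Proof.* A convex combination of two KKT points with the same support is a KKT point for the combined parameter. ∎

**Claim 2.** If $w(\rho)\ne0$, then $w(\rho)/\langle w(\rho),\mathrm e\rangle$ lies on the frontier. Every $x(\mu)$ with $\mu>\mu_0$ arises this way.

*Proof.* Dividing the KKT conditions for $w(\rho)$ by $\langle w(\rho),\mathrm e\rangle$ gives those of (1), with a positive multiplier on the return constraint. Conversely, that multiplier is positive when $\mu>\mu_0$, and we may divide by it. ∎

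**Proof of the upper bound.** Let $w(\rho)$ have $P$ affine pieces. The first is $w=0$, and each other piece normalizes into one segment. So there are at most $P$ corners.

The hyperplanes $y_i=0$ cut the $(\rho,\theta)$-space $\mathbf R^{k+1}$ into at most $\sum_{j\le k+1}\binom pj$ closed cells. In each cell, (3) is a linear system whose solutions form a line. The path $(\rho,\theta(\rho))$ therefore meets the cell in one interval, on which $w$ is affine. Thus

$$\#\text{corners}\ \le\ P\ \le\ \#\{\text{closed cells that meet the path}\}.\tag{6}$$

This proves the upper bound. ∎

For the lower bound, take $\Delta=I$. A *test asset* is an asset outside the market, with expected return $0$ and some loadings $\beta_T$. Its excess is $\tau=\rho-\langle\beta_T,\theta\rangle$. It has $N$ *sign changes* if its excess along the path takes strictly alternating signs at some $\rho_0<\dots<\rho_N$.

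**Claim 3.** Fix $\rho$, and let $\varphi$ be convex and $C^1$ with $\varphi'(0)=0$. Let $\tau^*\neq0$ and $\hat\tau$ be the values of $\tau$ at the minimizers of $F$ and of $F+\varphi(\tau)$. Then $\hat\tau$ has the same strict sign as $\tau^*$.

> A penalty centered at zero cannot flip the excess.

*Proof.* Call the minimizers $\theta^*$ and $\hat\theta$. Strong convexity gives

$$|\hat\theta-\theta^*|^2\le\langle\nabla F(\hat\theta),\hat\theta-\theta^*\rangle=\varphi'(\hat\tau)(\tau^*-\hat\tau).$$

If $\tau^*>0\ge\hat\tau$ or $\tau^*<0\le\hat\tau$, the right side is nonpositive. Then $\hat\theta=\theta^*$, a contradiction. ∎

**Lemma 3.2.** *Suppose a test asset has $N$ sign changes, and let $n\ge1$. By adding one factor and $n$ assets, we obtain a market in which a test asset has $(n+1)N$ sign changes.*

*Proof.* For $1\le j\le n$, put

$$(b_j,\kappa_j)=\begin{cases}(2,\ 6j-1),&j\text{ odd},\\(-1,\ 6j-5),&j\text{ even}.\end{cases}$$

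The old assets have loading $0$ on the new factor. For a small $\eta>0$, new asset $j$ has loadings $(\beta_T,b_j)$ and expected return $-\eta(1-b_j/5)\kappa_j$. The new test asset has loadings $(\beta_T,5)$.

Write $\xi$ for the new coordinate of $\theta$. The new test excess is $\tau'=\tau-5\xi$, and (4) becomes

$$F'(\theta,\xi)=F(\theta)+\tfrac12\xi^2+\tfrac12\sum_j\big(\tau-b_j\xi-\eta(1-b_j/5)\kappa_j\big)_+^2.$$

On the hyperplane $\tau'=0$, this equals $F+\varphi_\eta(\tau)$, where

$$\varphi_\eta(u)=\frac{u^2}{50}+\frac12\sum_j(1-b_j/5)^2(u-\eta\kappa_j)_+^2.$$

Let $\hat z$ minimize $F'$ on this hyperplane, and let $\hat\tau(\rho)$ be the value of $\tau$ at $\hat z$. It is continuous in $(\rho,\eta)$, including at $\eta=0$.

Apply Claim 3 at $\eta=0$ and use continuity. For small $\eta>0$, the values $\hat\tau(\rho_0),\dots,\hat\tau(\rho_N)$ are alternately negative and greater than $6n\eta$.

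Since $b_j(1-b_j/5)=(-1)^{j-1}\,6/5$, we have $\partial_\xi F'(\hat z)=G(\hat\tau)/5$, where

$$G(u)=u-6\sum_{j=1}^n(-1)^{j-1}(u-\eta\kappa_j)_+.$$

The gradient at $\hat z$ is normal to the hyperplane, so $\nabla F'(\hat z)=-\frac1{25}G(\hat\tau)\nabla\tau'$. If $z^*$ is the unrestricted minimizer, then

$$|\hat z-z^*|^2\le\langle\nabla F'(\hat z),\hat z-z^*\rangle=\tfrac1{25}\,G(\hat\tau)\,\tau'(z^*).$$

When $G(\hat\tau)\neq0$ we have $\hat z\ne z^*$, so the new test excess has the sign of $G(\hat\tau)$.

The slopes of $G$ alternate between $1$ and $-5$. Its zeros are $0,6\eta,\dots,6n\eta$, and it changes sign at each. Between consecutive points $\rho_r$, the continuous function $\hat\tau$ sweeps across all these zeros. Each of the $N$ sweeps gives $n+1$ sign changes. ∎

**Proof of the lower bound.** Start with no assets and no factors. The test excess is $\rho$, which has one sign change. After $k$ applications of Lemma 3.2, we have $kn$ assets and $N=(n+1)^k$ sign changes.

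Now add $n'=p-kn\ge n$ copies of the test asset, with expected returns $-\eta,-2\eta,\dots,-n'\eta$. This adds $\frac12\sum_j(\tau-j\eta)_+^2$ to $F$. By Claim 3 and continuity, for small $\eta$ the value of $\tau$ along the new path sweeps $N$ times between negative values and values above $n'\eta$.

In each sweep, the number of copies held runs through $0,1,\dots,n'$ in one direction or the other. This gives $n'N+1$ increasing values of $\rho$ at which consecutive supports differ. By Claim 1, all these supports are distinct. At most one is empty, so by Claim 2 the frontier has at least $n'N$ supports.

The support is constant inside a segment, so a frontier with $c$ corners has at most $2c-1$ supports. Hence $c\ge(n'N+1)/2$. ∎

## 4. Adding a market factor

Equities typically load positively on a market factor. This lowers the exponent by exactly one.

**Theorem 4.1.** *Let $1\le k<p$, and suppose $\beta_{i1}>0$ for all $i$. Then there are at most $2^{k+2}\sum_{j\le k}\binom pj$ corners. Some such market with $\Delta=I$ has at least $n(n+1)^{k-1}$ corners, where $n=\lfloor(p-1)/k\rfloor$.*

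*Proof.* For the lower bound, repeat the construction above, adding a single asset in the first application of Lemma 3.2. Every first loading is then $2$ or $5$, and $N=2(n+1)^{k-1}$.

For the upper bound, note that $w(\rho)$ is continuous in the data. So a sufficiently small perturbation cannot decrease $P$, and we may assume that the hyperplanes $y_i=0$ are in general position.

By the first coordinate of (3), the path lies in the zero set $Z$ of the convex function

$$H(\rho,\theta)=\sum_i\beta_{i1}(y_i)_+/\delta_i^2-\theta_1.$$

By (6), it suffices to count the closed cells that meet $Z$. This is a zone bound of the kind studied by Aronov et al. (1993), and we give the short argument.

In each such cell, choose a minimal closed face $Q$ among those of positive dimension that meet $Z$. Each $Q$ lies in at most $2^k$ cells. There are two cases.

Case 1) $Q$ is an edge. On each of the $\binom pk$ lines of the arrangement, $H$ is convex, with a strict kink at every vertex. Its zero set on the line consists of at most two points, or is an interval within one edge. So each line carries at most four such edges.

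Case 2) $\dim Q\ge2$. As $p\ge k+1$, the polyhedron $Q$ contains no line. Its relative boundary is therefore connected and has convex hull $Q$. By minimality, $H$ does not vanish on this boundary, so it has constant sign there. A negative sign would give $H<0$ on all of $Q$, so the sign is positive. The convex set $\{H\le0\}\cap\operatorname{aff}Q$ thus lies in the relative interior of $Q$. So each of the $\sum_{j<k}\binom pj$ flats of dimension at least two carries at most one such face.

Adding the two counts proves the bound. ∎

## 5. Cut-off formulas

The formulas of [AS] and Clarke et al. (2011) share a pattern. A few unknowns are tied to sums over the assets. Each weight is then read off from the unknowns, the sums and that asset's own data $a_i=(\alpha_i,\beta_i,\delta_i)$.

**Definition.** A *cut-off formula with $m$ unknowns* consists of the following, none of which depends on $p$:

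1. a semialgebraic map $f(a,\mu,\omega)\in\mathbf R^r$, where $\omega\in\mathbf R^m$ and $r$ is any integer;
2. an arbitrary set $\Phi$;
3. an arbitrary function $g$.

Call $\omega$ *admissible* if

$$(\mu,\omega,s)\in\Phi,\qquad\text{where }s=\sum_{i=1}^pf(a_i,\mu,\omega).$$

The formula *solves* a problem if every feasible instance has an admissible $\omega$, and every admissible $\omega$ gives the optimal weights as $x_i=g(a_i,\mu,\omega,s)$.

The summands may use arithmetic, roots and comparisons. The set $\Phi$ may discard spurious fixed points, such as those found in [AS]. Anything computed from the sums afterwards, such as the solution of a $k\times k$ linear system, is free. Only numbers that are fed into the summands count as unknowns.

**Theorem 5.1.** *Fix $k\ge1$. The least number of unknowns in a cut-off formula for $k$-factor markets is $k$ for the minimum variance problem, and $k+1$ for problem (1). The lower bounds hold even if the formula need only be correct when all loadings are positive.*

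In particular, no formula with a single cut-off solves the two-factor minimum variance problem. Nor can the two unknowns that [AS] uses for (1) be reduced to one.

## 6. Proof

Equations (3) and (5) give the upper bounds. For the lower bounds, we show that the unknowns must reveal nearly the whole support, and then count supports.

**Notations.** Fix $\mu=0$ and suppress it.

1. For minimum variance, put $K=k$, $b_i=\beta_i$ and $J=I$.
2. For (1), put $K=k+1$, $b_i=(-\alpha_i,\beta_i)$ and $J=\operatorname{diag}(0,1,\dots,1)$.

In both cases, suppose $z\in\mathbf R^K$ has positive coordinates and

$$\sum_ib_iw_i=Jz,\qquad w_i=(1-\langle b_i,z\rangle)_+/\delta_i^2.\tag{7}$$

Then Section 2, with $z=\theta$ or $z=(\ell,\theta)$, shows that $w/\langle w,\mathrm e\rangle$ is optimal.

Let a formula with $m$ unknowns be given. Apply (C) to $f$, obtaining $T$ parts. Let $\mathbf F$ be the field generated by the finitely many coefficients that define $f$ and these parts. Fix an integer $h>2T(m+r)$ with $h\ge K+2$, and let $q$ be large.

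**The markets.** For each $1\le l\le K$ and $1\le j\le q$, take $h$ *ordinary* assets with $b_i$ close to $1/j$ times the $l$th unit vector. Choose their loadings positive and their $\delta_i$ large. Choose all their data algebraically independent over $\mathbf F$.

Let $z$ be any of the $q^K$ points with coordinates in $\{\frac12,\frac32,\dots,q-\frac12\}$. If the approximations are close enough, $1-\langle b_i,z\rangle$ is never zero, and it is positive exactly when $j>z_l$.

Put $\xi=Jz-\sum b_iw_i$, summing over the ordinary assets. Add one more asset with

$$b_0=\varepsilon\xi,\qquad\delta_0^2=\varepsilon\,(1-\varepsilon\langle\xi,z\rangle),$$

where $\varepsilon>0$ is small. Then $b_0w_0=\xi$, so (7) holds. The loadings of this asset are positive, because the other $\delta_i$ are large.

We now have $q^K$ markets with the same ordinary assets, and $p=Khq+1$. Each holds at least $h$ ordinary assets. Any two of their supports differ in at least $h$ ordinary assets.

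**Claim 1.** Let $X_u$, $u\in\mathbf R^d$, be a semialgebraic family of sets of asset data, defined over $\mathbf F$. If $X_u$ has empty interior, it contains at most $d$ ordinary assets.

*Proof.* Each point of $X_u$ is a zero of a nonzero polynomial over $\mathbf F(u)$. Suppose $X_u$ contains $t$ ordinary assets. Their $t(k+2)$ coordinates have transcendence degree at most $t(k+1)$ over $\mathbf F(u)$, and exactly $t(k+2)$ over $\mathbf F$. Hence $t\le d$. ∎

Take one of the markets and an admissible $\omega$. The slices of the $T$ parts at $\omega$ divide the ordinary assets into $T$ *classes*.

**Claim 2.** A class that contains a held asset contains at most $m+r$ assets that are not held.

> Otherwise, assets that are not held could hide a change in the optimum from the sums.

*Proof.* If the slice has empty interior, Claim 1 applies. So let the slice be a connected open set $O$. Suppose the class contains a held asset $i_0$, and a set $U$ of more than $m+r$ assets that are not held.

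Let $V\subset\mathbf R^r$ be the span of the vectors $\partial_\delta f(a,\omega)$ for $a\in O$. The vectors $\partial_\delta f(a_j,\omega)$ for $j\in U$ already span $V$. If they did not, some nonzero $u\in V$ would be orthogonal to all of them. The function $\langle u,\partial_\delta f(\cdot,\omega)\rangle$ would be analytic and not identically zero on $O$. Its zero set would have empty interior and contain $U$, contradicting Claim 1 with parameters $(\omega,u)$.

Small changes in the $\delta$ of assets in $O$ change the sum $s$ by elements of $V$. By the submersion theorem, small changes in $(\delta_j)_{j\in U}$ produce every small element of $V$. So we can change $\delta_{i_0}$ slightly, and then adjust $(\delta_j)_{j\in U}$ to restore $s$ exactly.

The same $\omega$ is admissible for the new market. Every asset whose data are unchanged therefore keeps its optimal weight.

Next, solve (7) in the new market. No asset has $\langle b_i,z\rangle=1$, and the matrix $J+\sum_{\text{held}}b_ib_i^\top/\delta_i^2$ is positive definite. By the implicit function theorem, there is a nearby solution $z'$ with the same support. The assets in $U$ contribute nothing to (7). The term $b_{i_0}w_{i_0}$, evaluated at $z$, has changed. Hence $z'\ne z$.

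At least $K+1$ held ordinary assets are unchanged, and any $K+1$ of their vectors $b_i$ are affinely independent. Since their weights are unchanged, the affine functions

$$b\mapsto\frac{1-\langle b,z\rangle}{\langle w,\mathrm e\rangle}\qquad\text{and}\qquad b\mapsto\frac{1-\langle b,z'\rangle}{\langle w',\mathrm e\rangle}$$

coincide. This forces $z'=z$, a contradiction. ∎

Now associate with each market the union of the classes that contain a held asset. By Claim 2, this union differs from the set of held ordinary assets in at most $T(m+r)<h/2$ places. So the $q^K$ markets give different unions.

On the other hand, the division into classes is determined by the signs of $O(q)$ polynomials in $\omega$ of bounded degree. By (A), there are $O(q^m)$ such divisions, and each has at most $2^T$ unions of classes. Thus $q^K=O(q^m)$. Letting $q\to\infty$ gives $m\ge K$. ∎

## 7. General formulas and brute force

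We now drop the cut-off pattern, and allow sums to be nested and matrices to be inverted.

**Definition.** A *formula of order $c$ with $m$ unknowns* for a market is a circuit with inputs $\mu,\omega_1,\dots,\omega_m$. It has depth at most $c$ and at most $p^c$ gates. Each gate is one of the following:

1. a polynomial of degree at most $p^c$ in the inputs and earlier gates;
2. a reciprocal $1/u$, with $1/0=0$;
3. a comparison $\mathbf 1\{u>0\}$.

The circuit and its real coefficients may depend on $(\Sigma,\alpha)$ in any way. Its outputs are $E$ and $X\in\mathbf R^p$. It *solves* (1) if, for each $\mu_0\le\mu\le\max_i\alpha_i$, the equation $E(\mu,\omega)=0$ has a solution, and $X(\mu,\omega)=x(\mu)$ at every solution.

A sum, product or determinant is one gate. An inverse comes from Cramer's rule. A maximum or order statistic is a polynomial in the entries and their pairwise comparisons. A system of equations and inequalities can be merged into one equation. So every expression of fixed length in these operations has bounded order. Functions of $(\Sigma,\alpha)$ alone, such as an eigendecomposition, cost nothing.

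**Theorem 7.1.** *For every $c$ there is $\gamma>0$ such that the following hold.*

1. *For every $p\ge2$, some market with $p$ assets has no formula of order $c$ solving (1) unless $m+1\ge\gamma p/\log p$.*
2. *For every $k\ge1$ and $p\ge(k+1)^2$, some $k$-factor market with $p$ assets has none unless $m+1\ge\gamma k$.*

*Conversely, formulas of an absolute constant order solve (1) with $O(p/\log p)$ unknowns in every market, and with $k+1$ unknowns in every $k$-factor market with $k<p$.*

**Claim.** If a formula of order $c$ solves (1), then the frontier has at most $p^{O(m+1)}$ segments. Here and below, implied constants depend only on $c$.

*Proof.* Put $M=p^c$. We partition the $(\mu,\omega)$-space one layer of the circuit at a time. On each part, every gate processed so far will be a ratio of polynomials of degree at most $D$, with nonvanishing denominator. Initially $D=1$.

A layer of polynomial gates replaces $D$ by at most $2M^2D$. To settle the reciprocals and comparisons in a layer, we split each part by the signs of at most $M$ polynomials of degree at most $2D$. At the end, we split once more by whether $E=0$.

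The depth is bounded, so (A) gives $p^{O(m+1)}$ parts. Each is defined by $p^{O(1)}$ polynomials of degree $p^{O(1)}$.

Different segments carry different affine maps $\mu\mapsto x(\mu)$. Indeed, a common map would give them the same support in their interiors, and Claim 1 of Section 3 would merge them. So we can choose $\zeta\in\mathbf R^p$ such that the pieces of the graph of $\langle\zeta,x(\mu)\rangle$ lie on distinct lines.

Take a part on which $E=0$, restrict $\mu$ to the range of the frontier, and map it to the plane by $(\mu,\omega)\mapsto(\mu,\langle\zeta,X\rangle)$. These images lie in the graph and together cover it.

By (B), each image is defined by $p^{O(m+1)}$ polynomials of degree $p^{O(m+1)}$. It has empty interior, so it lies in the zero set of the product of the nonzero ones. That product has degree $p^{O(m+1)}$, which bounds the number of lines that meet the image in infinitely many points. Every segment meets some image in infinitely many points, and the claim follows. ∎

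**Proof of Theorem 7.1.** The market of Theorem 3.1 has at least $\frac12((n+1)^k-1)$ segments, where $n=\lfloor p/(k+1)\rfloor$. By the claim,

$$k\log(n+1)=O\big((m+1)\log p\big).$$

Taking $k=p-1$ gives part 1. If $p\ge(k+1)^2$, then $n+1\ge\sqrt p$, which gives part 2.

For the converse, (3) and (5) form a formula of constant order with $k+1$ unknowns.

For a general market, use brute force. Constrain $\lceil p/\lfloor\log_2p\rfloor\rceil$ unknowns to lie in $\{0,\dots,p-1\}$. Their binary digits are polynomials in them, by interpolation. Let these digits be the diagonal of a $0/1$ matrix $\Pi$, which guesses the support.

Take one more unknown $\ell$. With $v$ as in (5), compute

$$w=(\Pi\Sigma\Pi+I-\Pi)^{-1}\Pi v$$

by Cramer's rule. Require $w\ge0$, $\Sigma w\ge v$ and (5). These are the KKT conditions of Section 2, and the true support satisfies them. Output $w/\langle w,\mathrm e\rangle$. ∎

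Theorem 7.1 does not cover transcendental functions of $\mu$ and the unknowns, sums over all subsets of assets, or iterations whose length grows with $p$. The $p$-step iteration of [AS] is of the last kind.

## References

[AS] *Analytic Solutions to the Markowitz Problem.* Note dated December 1, 2021.

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* 27.

Aronov, B., Pellegrini, M., and Sharir, M. (1993). On the zone of a surface in a hyperplane arrangement. *Discrete Comput. Geom.* 9.

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.

Chan, T. M., and Chen, E. Y. (2007). Multi-pass geometric algorithms. *Discrete Comput. Geom.* 37.

Clarke, R., de Silva, H., and Thorley, S. (2011). Minimum-variance portfolio composition. *J. Portfolio Management* 37.

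Elton, E., Gruber, M., and Padberg, M. (1976). Simple criteria for optimal portfolio selection. *J. Finance* 31.

Gärtner, B., Jaggi, M., and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3; arXiv:0903.4817.

Goldberg, P., and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Gunther, N., Kercheval, A., and Sowunmi, O. (2026). Understanding the long-only minimum variance portfolio. arXiv:2603.07692.

Mairal, J., and Yu, B. (2012). Complexity analysis of the lasso regularization path. *ICML*.

Markowitz, H. (1956). The optimization of a quadratic function subject to linear constraints. *Naval Res. Logist. Quart.* 3.

Megiddo, N., and Tamir, A. (1993). Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.* 13.

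Mulmuley, K. (1999). Lower bounds in a parallel model without bit operations. *SIAM J. Comput.* 28.

Murty, K. (1980). Computational complexity of parametric linear programming. *Math. Programming* 19.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.
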